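# Calibrating Variance-Clustered Gene Selection From the Sample Variances Alone

Claude

*Autonomous unpublished manuscript*

A simple way to handle unequal variances in microarray data is to cluster genes by sample variance, rescale each cluster, and proceed as though all variances were equal. We ask what the null distribution of the rescaled statistics is, and whether the sample variances reveal it. We assume independent genes, normal errors, and at least two residual degrees of freedom. The rescaled variances do not reveal it: they can look perfectly homogeneous while the null statistics are not normal. The unscaled variances do. For any cutoff that is a nondecreasing function of a gene's own sample variance, an explicit function of that variance, with values in $[0,1]$, is exactly unbiased for the false positive rate. This gives a procedure that chooses clusters and cutoffs from the data and controls the false discovery proportion in finite samples, whatever the true variances. With high probability it makes nearly as many discoveries as a Benjamini–Hochberg oracle that knows the distribution of the variances and works at a slightly smaller level. This holds once the oracle's number of discoveries exceeds a bound polylogarithmic in the number of genes and in the ratio of the extreme variances.

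KEY WORDS: False discovery rate; Moderated $t$-statistic; Oracle inequality; Regularization; Unbiased estimation; Variance clustering.

## 1. INTRODUCTION

A microarray experiment gives only a few observations per gene, so gene-specific variances are poorly estimated. A single pooled variance is not credible either. Ishwaran and Rao (2005, sec. 2.2) proposed a compromise. They sort genes into clusters by percentiles of the pooled standard deviation and divide each cluster by its root mean variance. They add clusters until the percentiles of the rescaled standard deviations agree with those of a normal equal variance model, and their subsequent theory assumes equal variances. Papana and Ishwaran (2006) and Dazard and Rao (2012) developed related clustering methods.

Each gene, however, is placed in its cluster by a noisy estimate of its variance. A variable gene whose sample variance happens to be small is divided by too small a number. The frequency of this error depends on the unknown variances, and recovering their distribution is a deconvolution problem. We show that the resulting false positive rate can be estimated without bias and without deconvolution.

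### 1.1 Borrowing Strength Across Genes

The moderated $t$-test of Smyth (2004) is exact when the variances follow an inverse gamma distribution with known parameters. Ignatiadis and Sen (2025) removed the parametric assumption. They study $p$ values conditional on the sample variance, give a Tweedie-type formula for them, and estimate them at nearly parametric rates by nonparametric maximum likelihood. Their control of the false discovery rate (FDR) is asymptotic and assumes variances in a fixed compact interval. Their conditional $p$ values are our main benchmark.

Finite-sample guarantees are available by other routes:

- Barber and Samworth (2025) refer each unstudentized mean to a beta mixture built from all genes. This corresponds to a single cluster, because the cutoff ignores the gene's own variance.
- One can condition on a gene's total sum of squares, as in variance filtering (Bourgon, Gentleman, and Huber 2010). A calibration pooled across genes then depends on the nonzero effects.
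- One can reserve a residual degree of freedom as a null copy, in the manner of knockoffs (Barber and Candès 2015). It is then unavailable for estimating the variance.

We know of no earlier procedure that combines finite-sample error control for arbitrary variances with the power of the conditional oracle.

### 1.2 Contributions and Outline of the Article

All results concern the independent normal model of Section 2.1.

1. The percentile plot cannot certify normality. When the log-variances are diffuse, a clustering that passes it gives null statistics close to a Student variable multiplied by an independent scale factor (Thm. 1).

2. The false positive rate of a variance-dependent cutoff has an explicit unbiased estimator that uses only the sample variance (Thm. 2). No degree of freedom is set aside, and the nonzero effects play no part.

3. This gives finite-sample FDR control for a rule fixed in advance or learned from other genes (Thm. 3). It also gives a bound on false discoveries that holds for all clusterings and cutoffs at once (Thm. 4).

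4. The longest gene list certified by this bound competes with every nondecreasing cutoff, and in particular with the conditional oracle, provided that the competitor makes enough discoveries (Thm. 5 and Corollary 2).

Section 6 discusses limitations. Proofs are in the Appendix.

## 2. VARIANCE CLUSTERING FOR MULTIGROUP DATA

### 2.1 The Model

Consider the multigroup ANOVA model with $M\ge2$ genes, $g$ groups, $n$ arrays, and independent normal errors. Fix a group $k$ to compare with the baseline group $g$, and put $\nu=n-g\ge2$. For gene $j$, let

$$X_j=\frac{\overline Y_{k,j}-\overline Y_{g,j}}{\sqrt{1/n_k+1/n_g}},\qquad Q_j=\nu\widehat\sigma_j^2,$$

where $\widehat\sigma_j^2$ is the pooled sample variance. Then

$$X_j\sim \mathrm N(\mu_j,\sigma_j^2),\qquad Q_j\sim\sigma_j^2\chi^2_\nu,\qquad j=1,\dots,M, \tag{1}$$

and these $2M$ variables are independent. The $\mu_j$ and $\sigma_j>0$ are arbitrary constants. Gene $j$ is null if $\mu_j=0$. Throughout, $N$ denotes an independent standard normal variable.

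A *rule* is a nondecreasing function $a:(0,\infty)\to(0,\infty]$. It selects gene $j$ when $X_j^2>a(Q_j)$. The $t$-test has $a(u)=\tau u$, and the moderated $t$-test has $a(u)=\tau(u+u_0)$. A *$C$-cluster rule* takes constant values $a_1\le\dots\le a_C$ on consecutive intervals $I_l=(u_{l-1},u_l]$ that partition $(0,\infty)$.

Let $R(a)$ be the number of genes selected and $V(a)$ the number of null genes selected. Define

$$\rho(a)=\mathbb E R(a),\qquad \psi(a)=\sum_{j=1}^M\mathbb P\{\sigma_j^2N^2>a(Q_j)\}.$$

Thus $\psi(a)$ is the expected number of selections if all effects were zero, and $\mathbb EV(a)\le\psi(a)$.

### 2.2 Zcut Lists Come From Cluster Rules

Let $\mathscr M_l$ be the mean sample variance in the cluster $l$ that contains gene $j$. The rescaled statistic is $Z_j=X_j/\sqrt{\mathscr M_l}$. Selecting $|Z_j|>c$ is a cluster rule with $a_l=c^2\mathscr M_l$, although one chosen from the data.

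The same is true of the Bayesian Zcut rule of Ishwaran and Rao (2005). Given the hyperparameters, Zcut is proportional to a normal posterior mean under a symmetric prior shared by all genes. It is therefore an odd increasing function of $Z_j$, and it remains so after averaging over the hyperparameters. Every Zcut list is thus $\{j:|Z_j|>c\}$ for some data-dependent $c>0$.

### 2.3 What the Percentile Plot Cannot See

In this subsection only, we pass to the population version of the procedure. Let $\sigma$ be random and let $S^2=\sigma^2W$, where $W\sim\chi^2_\nu/\nu$ is independent of $\sigma$. Partition $(0,\infty)$ into intervals, and let $m(S^2)$ be the conditional mean of $S^2$ given its interval, assumed finite. The rescaled variance and the null statistic are

$$U=\frac{S^2}{m(S^2)},\qquad Z=\frac{\sigma N}{\sqrt{m(S^2)}}.$$

The percentile plot checks that the Kolmogorov distance $d_K(U,W)$ is small. With equal variances and one cluster, this distance is zero and $Z$ is standard normal. For comparison, put $Z_*=N\sqrt{W'/W}$, where $W'$ is an independent copy of $W$.

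**Theorem 1.** If $\log\sigma^2$ has a density of total variation $K$, then for every partition,

$$\sup_{c>0}\big|\mathbb P(|Z|>c)-\mathbb P(|Z_*|>c)\big|\le d_K(U,W)+K\sqrt{2/\nu}.$$

Moreover, for every $\varepsilon>0$ there are a distribution for $\sigma$ with bounded support and a finite partition such that $d_K(U,W)\le\varepsilon$ and $K\le\varepsilon$.

The variable $Z_*$ is a $t_\nu$ variable multiplied by the independent factor $\sqrt{W'}$. For $\nu>4$ its excess kurtosis is $12(\nu-1)/\{\nu(\nu-4)\}$, compared with $6/(\nu-4)$ for $t_\nu$. For large $\nu$ this is the kurtosis of a $t$-test with about half the degrees of freedom. When the variances are diffuse, clusters wide enough to pass the plot add a second source of scale error and do not remove the first.

## 3. AN UNBIASED COUNT OF FALSE POSITIVES

For a rule $a$ and $q>0$, define the *counter*

$$\Psi_a(q)=\frac1\pi\int_{\{u>0:\;u+a(u)<q\}}\Big(\frac uq\Big)^{\nu/2-1}\frac{\sqrt{a(u)}}{(q-u)\sqrt{q-u-a(u)}}\,du. \tag{2}$$

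**Theorem 2.** Let $\nu\ge2$ and $Q\sim\sigma^2\chi^2_\nu$. For every rule $a$ and every $\sigma>0$,

$$\mathbb E\,\Psi_a(Q)=\mathbb P\{\sigma^2N^2>a(Q)\}.$$

Furthermore, $0\le\Psi_a\le1$ almost everywhere. Up to null sets, $\Psi_a(Q)$ is the only function of one gene's data $(X,Q)$ that is unbiased for this probability for all $(\mu,\sigma)$.

It follows that

$$\widehat V(a)=\sum_{j=1}^M\Psi_a(Q_j)$$

is unbiased for $\psi(a)$. For a cluster rule, the substitution $q-u=a_l/\sin^2\phi$ gives

$$\Psi_a(q)=\frac2\pi\int_0^{\pi/2}\sum_{l=1}^C\mathbb I\Big\{q-\frac{a_l}{\sin^2\phi}\in I_l\Big\}\Big(1-\frac{a_l}{q\sin^2\phi}\Big)^{\nu/2-1}d\phi. \tag{3}$$

The false positive rate of a cluster is thus read from the genes whose sample variances lie above its lower end by more than the cutoff. They indicate how many variable genes have fallen into the cluster by chance.

The identity also applies to the statistics $Z_j$ themselves, with their random cluster boundaries and means.

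**Corollary 1.** Form the clusters from the ranks of the $Q_j$, with sizes fixed in advance, and fix $c>0$. Let $a^{(j)}(u)$ be $c^2$ times the mean sample variance of gene $j$'s cluster, recomputed with $Q_j$ replaced by $u$. Then $\Psi_{a^{(j)}}(Q_j)\in[0,1]$ almost surely. If gene $j$ is null, this variable is unbiased for $\mathbb P(|Z_j|>c)$.

*Remark 1.* Theorem 2 is in the tradition of the exponential family identities of Robbins (1956) and Hudson (1978). Its proof uses the formula of Craig (1991) for the normal tail. For constant $a$, the counter is the classical unbiased estimator $\mathbb P\{\mathrm{Beta}(1/2,(\nu-1)/2)>a/q\}$. What is new is that the cutoff may depend on the same $Q$ that is used to estimate its error rate. Resampling cannot do this: $(\sigma N,Q)$ has more Fisher information about $\sigma$ than $Q$ has, so it cannot be simulated from $Q$.

*Remark 2.* For the moderated $t$-test, put $\kappa=\tau/\sin^2\phi$. Then

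$$\Psi_a(q)=\frac2\pi\int_0^{\pi/2}\mathbb I\{q>\kappa u_0\}(1+\kappa)^{-\nu/2}\Big(1-\frac{\kappa u_0}{q}\Big)^{\nu/2-1}d\phi .$$

This checks the calibration of that test without assuming its prior. When $u_0=0$, the counter is constant and equals the level of the $t$-test.

## 4. FINITE-SAMPLE ERROR CONTROL

Fix $\alpha\in(0,1)$. The false discovery proportion of a rule is $V(a)/\max\{R(a),1\}$, and the FDR is its expectation.

### 4.1 Auditing a Given Rule

**Theorem 3.** Assume (1). Let $a$ be a fixed rule, and let $b\in(0,1]$ satisfy $\Psi_a\le b$ almost everywhere. Then

$$\mathbb E\,\frac{V(a)}{b+\widehat V(a)}\le1. \tag{4}$$

Consequently, reporting the selected genes only when $b+\widehat V(a)\le\alpha R(a)$ gives FDR at most $\alpha$.

If $0<\varepsilon<1$, $\psi(a)\le(1-\varepsilon)\alpha\rho(a)$, and $\varepsilon^2\alpha\rho(a)\ge36$, then the list is withheld with probability at most $2\exp\{-\varepsilon^2\alpha\rho(a)/36\}$.

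Inequality (4) parallels the basic knockoff inequality. It supplies compound e-values in the sense of Ignatiadis, Wang, and Ramdas (2024), and the FDR conclusion is the argument of Wang and Ramdas (2022).

The rule can be learned by cross-fitting, as in Ignatiadis and Huber (2021). Split the genes into two sets without looking at the data. Choose a rule for each set from the data of the other, by any method. Let $R_i$, $V_i$, and $\widehat V_i$ be the counts in set $i$, and report both lists if

$$2\max_{i=1,2}(1+\widehat V_i)\le\alpha(R_1+R_2).$$

The false discovery proportion is then at most $(\alpha/2)\sum_iV_i/(1+\widehat V_i)$. Applying (4) conditionally to each set shows that the FDR is at most $\alpha$.

### 4.2 Choosing Clusters and Cutoffs After Seeing the Data

In practice, the number of clusters and the cutoff are chosen by inspecting plots. This calls for a simultaneous bound, of the kind studied by Genovese and Wasserman (2006). For $\delta\in(0,1)$ and a $C$-cluster rule $a$, put

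$$\Delta_C=\sqrt{2C\log(3M)+\log(6/\delta)}+\sqrt{2C},\qquad \overline V(a)=\Big(\sqrt{\widehat V(a)}+2\Delta_C\Big)^2 .$$

**Theorem 4.** Assume (1). With probability at least $1-\delta$, the inequality $V(a)\le\overline V(a)$ holds for all $C\ge1$ and all $C$-cluster rules simultaneously.

By Section 2.2, this covers every Zcut list for the given group comparison. It also suggests a procedure.

*The Certified Cluster Rule.* Among all cluster rules with $\overline V(a)\le\alpha R(a)$, let $\widehat a$ be one that maximizes $R(a)$. If there is none, select no genes.

The false discovery proportion of $\widehat a$ is at most $\alpha$ with probability at least $1-\delta$, so its FDR is at most $\alpha+\delta$. No condition on the variances or the effects is needed.

## 5. ORACLE PERFORMANCE

Let $L=\max_j\sigma_j/\min_j\sigma_j$. For $0<\varepsilon<1$, define

$$C_\varepsilon=2+\Big\lceil\frac{2\nu\log(\nu M^2L^2)}{\varepsilon}\Big\rceil,\qquad \rho_\varepsilon=\frac{400\,\Delta_{C_\varepsilon}^2}{\alpha\varepsilon^2}.$$

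Then

$$\rho_\varepsilon=O\Big(\frac{\nu\log(\nu ML)\log(M/\delta)}{\alpha\varepsilon^3}\Big),$$

with an absolute implied constant. The procedure does not use $L$ or $\varepsilon$.

**Theorem 5.** Assume (1). With probability at least $1-\delta$, the conclusion of Theorem 4 holds together with the following. For every $\varepsilon\in(0,1)$ and every rule $a$ such that

$$\psi(a)\le(1-\varepsilon)\alpha\rho(a)\qquad\text{and}\qquad\rho(a)\ge\rho_\varepsilon,$$

we have $R(\widehat a)\ge(1-\varepsilon)\rho(a)$.

The competing rule $a$ need not be a cluster rule, and it may be designed with knowledge of all the $\mu_j$ and $\sigma_j$. The proof shows that $C_\varepsilon$ geometrically spaced clusters suffice to imitate it. At the smallest permitted $\varepsilon$, this number grows as the cube root of the number of discoveries, apart from factors involving $\nu$, $\alpha$, and logarithms.

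Now let $G$ be the empirical distribution of $\sigma_1,\dots,\sigma_M$. The oracle conditional $p$ value for gene $j$ is $P(X_j,Q_j)$, where

$$P(x,u)=\mathbb P\{\sigma|N|>|x|\;\big|\;Q=u\},\qquad \sigma\sim G,\quad Q\mid\sigma\sim\sigma^2\chi^2_\nu .$$

**Corollary 2.** Assume (1), and fix $0<\varepsilon<1/2$. Let $R^*$ be the number of rejections made by the Benjamini and Hochberg (1995) procedure at level $(1-2\varepsilon)\alpha$ with the oracle conditional $p$ values. With probability at least $1-2\delta$,

$$R^*<2\rho_\varepsilon\qquad\text{or}\qquad R(\widehat a)\ge(1-2\varepsilon)R^*.$$

The same statement holds with ordinary $t$-test $p$ values in place of the oracle ones.

Suppose, for example, that $\nu$ and $\alpha$ are fixed, $L$ is at most a power of $M$, and $\delta=1/M$. Then $\varepsilon$ can tend to zero whenever the number of discoveries grows faster than $(\log M)^2$. The result therefore covers both dense and very sparse alternatives.

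*Remark 3.* A single degree of freedom can change the required signal strength by a power of $M$. Suppose that the $\sigma_j^{-2}$ are iid $\chi^2_{\nu_0}/\nu_0$. Suppose also that $s=\lfloor M^{1-\gamma}\rfloor$ fixed genes have $|\mu_j|\ge M^\theta$ and the rest are null, where $0<\gamma<1$ and $\theta>\gamma/(\nu+\nu_0)$.

Under the null, $X/\sqrt{Q+\nu_0}$ is a multiple of a $t_{\nu+\nu_0}$ variable. Choose $\theta'$ strictly between $\gamma/(\nu+\nu_0)$ and $\theta$. The rule $a(u)=M^{2\theta'}(u+\nu_0)$ has $\psi(a)=o_p(s)$ and $\rho(a)=(1+o_p(1))s$. Also, $\log L=O_p(\log M)$. Apply Theorem 5 given the variances, with $\alpha,\varepsilon,\delta$ tending to zero slowly. It shows that $\widehat a$ finds all but a vanishing fraction of the signals, with a vanishing false discovery proportion.

By comparison, keeping the expected number of false positives below $s$ requires a cutoff for $|X|$, at fixed $Q$, of the following order:

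- $M^{\gamma/\nu}$ for the $t$-test;
- $M^{\gamma/\nu_0}$ for a single cluster;
- $M^{\gamma/(\nu+\nu_0-1)}$ for a moderated test with one degree of freedom reserved.

## 6. DISCUSSION

Variance clustering need not produce equal variances in order to be useful. It needs a known error rate, and the unscaled sample variances supply one. Once the counter is available, clustering is flexible enough to match the conditional oracle.

The results have several limitations. Normality is used essentially, whereas the ANOVA model of Ishwaran and Rao (2005) is distribution-free. Unbiasedness of $\widehat V(a)$ for a fixed rule survives any dependence among genes, but our error guarantees use independence. Like the Benjamini–Hochberg procedure, $\widehat V$ treats every gene as potentially null.

The constants in Theorem 4 are conservative. For the colon cancer dimensions $M=59{,}618$ and $C=8$, with $\delta=.05$, the term $4\Delta_C^2$ is about 1,300. This exceeds the lengths of the reported gene lists. At that scale Theorem 3, which has no complexity penalty, is the appropriate tool. We do not claim that the order $\varepsilon^{-3}$ in Theorem 5 is optimal, and we do not address efficient computation of $\widehat a$.

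## APPENDIX: PROOFS

### Proof of Theorem 1

Put $\xi=\log W$ and $T=N/\sqrt W$. Then $Z=T\sqrt U$, and $U$ is a function of $\log S^2=\log\sigma^2+\xi$.

Let $f$ be the density of $\log\sigma^2$. Given $(N,\xi)$, the density of $\log S^2$ is $f(\cdot-\xi)$. Its unconditional density is $\mathbb Ef(\cdot-\xi')$, where $\xi'$ is an independent copy of $\xi$. We have $\|f(\cdot-x)-f(\cdot-x')\|_1\le K|x-x'|$. Hence the total variation distance between the law of $(T,U)$ and the product of its marginals is at most

$$\frac K2\,\mathbb E|\xi-\xi'|\le K\sqrt{\operatorname{var}(\xi)/2}\le K\sqrt{2/\nu}.$$

The last step uses $\operatorname{var}(\xi)=\sum_{i\ge0}(\nu/2+i)^{-2}\le4/\nu$. Under the product law, replacing $U$ by $W'$ changes $\mathbb P(T^2U>c^2)$ by at most $d_K(U,W)$. This proves the inequality.

For the second assertion, the density of $\xi$ is proportional to $\exp\{\nu(y-e^y)/2\}$. Its upper level sets are the intervals $(A,B)$ with $e^A-A=e^B-B$. Equivalently,

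$$\frac1{B-A}\int_A^Be^y\,dy=1.$$

There is exactly one such interval $J_w$ of each length $w>0$. By the layer-cake formula, the law of $\xi$ is a mixture of the uniform laws on the $J_w$. Also, if $Y$ is uniform on any interval of length $w$, then $Y-\log\mathbb Ee^Y$ is uniform on $J_w$.

Approximate this mixture within $\varepsilon/2$ in Kolmogorov distance by a finite one. We may take its lengths to be $w_i$ and its weights to be $r_iw_i/D$, where the $r_i$ are positive integers and $D=\sum_ir_iw_i$. Tile $[0,D]$ with $r_i$ intervals of length $w_i$ for each $i$, and repeat the tiling $h$ times to cover $[0,hD]$. Use these intervals and the two remaining half-lines as clusters for $\log S^2$.

Let $\log\sigma^2$ be uniform on $[0,hD]$, so that $K=2/(hD)$. As $h\to\infty$, the density of $\log S^2$ is $(1+o(1))/(hD)$ uniformly on $[\sqrt h,hD-\sqrt h]$. The clusters inside this range have total probability tending to 1. In each of them, $\log S^2$ is asymptotically uniform, and the cluster mean of $S^2$ is $1+o(1)$ times its value under the uniform law. Thus $\log U$ converges in law to the finite mixture. That mixture is continuous, so the convergence holds in Kolmogorov distance. Take $h$ large.

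### Proof of Theorem 2

Let $\phi$ be uniform on $(0,\pi/2)$. In polar coordinates, $N^2$ has the law of $E\sin^2\phi$, where $E\sim\chi^2_2$ is independent of $\phi$. For $0<z<\infty$, the density of $z/\sin^2\phi$ is

$$k_z(t)=\frac{\sqrt z}{\pi t\sqrt{t-z}}\,\mathbb I\{t>z\}.$$

Put $k_\infty=0$. We obtain Craig's formula in the form

$$\mathbb P(\sigma^2N^2>z)=\int_0^\infty e^{-t/(2\sigma^2)}k_z(t)\,dt .$$

The density $p_\sigma(u)\propto u^{\nu/2-1}e^{-u/(2\sigma^2)}$ of $Q$ satisfies

$$p_\sigma(u)\,e^{-t/(2\sigma^2)}=\Big(\frac u{u+t}\Big)^{\nu/2-1}p_\sigma(u+t).$$

By Tonelli's theorem and the substitution $q=u+t$,

$$\mathbb P\{\sigma^2N^2>a(Q)\}=\int_0^\infty p_\sigma(q)\int_0^q\Big(\frac uq\Big)^{\nu/2-1}k_{a(u)}(q-u)\,du\,dq .$$

The inner integral is $\Psi_a(q)$.

Next, let $|B|$ denote the Lebesgue measure of a Borel set $B\subset(0,\infty)$. Because $\nu\ge2$, the factor $(u/q)^{\nu/2-1}$ is at most 1. Therefore

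$$\int_B\Psi_a(q)\,dq\le\mathbb E\,\big|\{u:u+a(u)/\sin^2\phi\in B\}\big|\le|B|.$$

The last inequality holds because $a$ is nondecreasing, so the map $u\mapsto u+a(u)/\sin^2\phi$ has a 1-Lipschitz inverse where it is finite. Hence $\Psi_a\le1$ almost everywhere.

Finally, the law of $(X,Q)$ forms a full-rank exponential family with natural statistic $(X,X^2+Q)$. Uniqueness follows from completeness.

### Proof of Corollary 1

Condition on $\{Q_i:i\ne j\}$. Each cluster mean is an average of a fixed block of order statistics, so it is nondecreasing in $Q_j$. The cluster means increase with the cluster index, and the index of gene $j$ is nondecreasing in $Q_j$. Thus $a^{(j)}$ is a rule, and Theorem 2 applies.

### A Square-Root Inequality

The following form of the Chernoff bound is standard (cf. Okamoto 1958).

**Lemma A.1.** If $S$ is a sum of independent $[0,1]$-valued variables and $m=\mathbb ES$, then each of the events $\sqrt S>\sqrt m+\sqrt x$ and $\sqrt S<\sqrt m-\sqrt x$ has probability at most $e^{-x}$.

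*Proof.* We may assume $m>0$. Since $\mathbb Ee^{\lambda S}\le\exp\{m(e^\lambda-1)\}$, the probability of the tail beyond $y$, on either side of $m$, is at most $\exp\{-y\log(y/m)+y-m\}$. The inequality $\log z\ge1-1/z$, with $z=\sqrt{y/m}$, gives

$$y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2 .$$

### Proof of Theorem 3

Write $\widehat V_{-j}=\widehat V(a)-\Psi_a(Q_j)$, which is independent of $(X_j,Q_j)$. For a null gene, Theorem 2 gives

$$\mathbb E\frac{\mathbb I\{X_j^2>a(Q_j)\}}{b+\widehat V(a)}\le\mathbb E\frac{\mathbb I\{X_j^2>a(Q_j)\}}{b+\widehat V_{-j}}=\mathbb E\frac{\Psi_a(Q_j)}{b+\widehat V_{-j}}\le\mathbb E\frac{\Psi_a(Q_j)}{\widehat V(a)},$$

where $0/0=0$. Summing over null genes proves (4). When the list is reported, $V(a)/R(a)\le\alpha V(a)/\{b+\widehat V(a)\}$, which gives the FDR bound.

For the last assertion, put $x=\varepsilon^2\alpha\rho(a)/36\ge1$. By Lemma A.1, outside an event of probability at most $2e^{-x}$,

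$$\sqrt{b+\widehat V(a)}\le(1-\varepsilon/2)\sqrt{\alpha\rho(a)}+2\sqrt x=\sqrt{\alpha\rho(a)}-\sqrt x\le\sqrt{\alpha R(a)}.$$

### Proof of Theorem 4

Let $V^+(a)=\#\{j:(X_j-\mu_j)^2>a(Q_j)\}$. Then $V(a)\le V^+(a)$ and $\mathbb EV^+(a)=\psi(a)$. We show that, with probability at least $1-\delta$, all $C$ and all $C$-cluster rules satisfy

$$\big|\sqrt{V^+(a)}-\sqrt{\psi(a)}\big|\le\Delta_C,\qquad\big|\sqrt{R(a)}-\sqrt{\rho(a)}\big|\le\Delta_C,\qquad\big|\sqrt{\widehat V(a)}-\sqrt{\psi(a)}\big|\le\Delta_C. \tag{A.1}$$

The first and third inequalities imply the theorem.

*Step 1: Brackets.* Consider three counting problems:

- the points $(Q_j,(X_j-\mu_j)^2)$ in a union of at most $C$ quadrants $(0,u]\times(y,\infty)$;
- the points $(Q_j,X_j^2)$ in such a union;
- the points $Q_j$ in a union of at most $C$ intervals.

For a set $A$ in one of these classes, write $S(A)$ for the count and $m(A)$ for its expectation.

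All coordinates have continuous distributions. On each axis we can therefore choose a deterministic grid of $M+1$ points, including $0$ and $\infty$, such that each cell has expected count 1. Almost surely, no observation falls on a grid point.

Round the corners or endpoints of $A$ inward and outward to the grid. Ignoring grid points, this gives sets $A^-\subset A\subset A^+$ with

$$m(A^+)-m(A)\le2C,\qquad m(A)-m(A^-)\le2C.$$

Each class contains at most $(M+1)^{2C}$ grid sets.

Apply Lemma A.1 to every grid set, with $x_C=2C\log(3M)+\log(6/\delta)$. The probability of any failure is at most

$$\sum_{C\ge1}6(M+1)^{2C}e^{-x_C}\le\delta\sum_{C\ge1}(4/9)^C\le\delta .$$

Outside this event, comparison with $A^-$ and $A^+$ gives

$$\big|\sqrt{S(A)}-\sqrt{m(A)}\big|\le\sqrt{x_C}+\sqrt{2C}=\Delta_C \tag{A.2}$$

for every set in the three classes.

Because $a_1\le\dots\le a_C$, the selection region of a cluster rule is the union of the quadrants $(0,u_l]\times(a_l,\infty)$. This proves the first two inequalities in (A.1).

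*Step 2: The counter.* Fix $\phi$, and regard the integrand of (3) as a function $f_\phi(q)$. The shifted intervals $I_l+a_l/\sin^2\phi$ are disjoint. On each of them $f_\phi$ is nondecreasing with values in $[0,1]$, and it vanishes elsewhere. Hence $A_{\phi,t}=\{q:f_\phi(q)>t\}$ is a union of at most $C$ intervals for each $t\in(0,1)$.

Let $\lambda$ be the uniform distribution on $(0,\pi/2)\times(0,1)$. By (3) and Theorem 2,

$$\widehat V(a)=\int S(A_{\phi,t})\,d\lambda,\qquad\psi(a)=\int m(A_{\phi,t})\,d\lambda .$$

The triangle inequality in $L^2(\lambda)$, applied to $\sqrt{S(A_{\phi,t})}$ and $\sqrt{m(A_{\phi,t})}$, turns (A.2) into the third inequality in (A.1).

### Proof of Theorem 5

Work on the event (A.1). Write $C=C_\varepsilon$, $\Delta=\Delta_C$, and $\rho=\rho(a)$. Put

$$u_-=\frac{\min_j\sigma_j^2}{M},\qquad u_+=\nu M\max_j\sigma_j^2 .$$

Since $\mathbb P(\chi^2_\nu\le y)\le y/2$, the expected number of $Q_j$ below $u_-$ is at most $1/2$. By Markov's inequality, the expected number above $u_+$ is at most 1.

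Divide $(u_-,u_+]$ into $C-2$ intervals, each with endpoint ratio $e^\eta$. By the definition of $C_\varepsilon$, we have $\eta\le\varepsilon/(2\nu)$. Add the clusters $(0,u_-]$ and $(u_+,\infty)$. On each bounded cluster, let $\bar a$ equal the value of $a$ at the right endpoint, and let $\bar a=\infty$ on the last cluster. Then $\bar a$ is a $C$-cluster rule with

$$\bar a\ge a\quad\text{everywhere},\qquad \bar a(u)\le a(e^\eta u)\quad\text{on }(u_-,u_+].$$

In particular, $\psi(\bar a)\le\psi(a)$.

The ratio of the density of $e^\eta Q_j$ to that of $Q_j$ is

$$e^{-\nu\eta/2}\exp\Big\{\frac{u(1-e^{-\eta})}{2\sigma_j^2}\Big\}\ge1-\frac\varepsilon4 .$$

Because $X_j$ is independent of $Q_j$,

$$\rho(\bar a)\ge\sum_{j=1}^M\mathbb P\{X_j^2>a(e^\eta Q_j)\}-2\ge(1-\varepsilon/4)\rho-2 .$$

Combining these bounds with (A.1), and using $\sqrt2\le\Delta$, gives

$$\sqrt{R(\bar a)}\ge(1-\varepsilon/4)\sqrt\rho-2\Delta,\qquad\sqrt{\overline V(\bar a)}\le(1-\varepsilon/2)\sqrt{\alpha\rho}+3\Delta .$$

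The assumption $\rho\ge\rho_\varepsilon$ says that $5\Delta\le(\varepsilon/4)\sqrt{\alpha\rho}$. Therefore $\overline V(\bar a)\le\alpha R(\bar a)$, so $\bar a$ is among the rules over which $\widehat a$ maximizes. It follows that

$$R(\widehat a)\ge R(\bar a)\ge(1-\varepsilon/4-\varepsilon/10)^2\rho\ge(1-\varepsilon)\rho .$$

### Proof of Corollary 2

The function $P(x,u)$ is continuous and strictly decreasing in $|x|$. It is nondecreasing in $u$, because the densities $p_\sigma(u)$ have monotone likelihood ratio. Thus, for each $t\in(0,1)$, there is a rule $a^t$ with

$$\{P(x,u)<t\}=\{x^2>a^t(u)\}.$$

When $\sigma\sim G$, the variable $P(\sigma N,Q)$ is uniform. Hence $\psi(a^t)=Mt$. The $t$-test $p$ values have these same two properties, and we use nothing else.

Let $t_r=(1-2\varepsilon)\alpha r/M$ for $r=1,\dots,M$. By Lemma A.1, with probability at least $1-\delta$,

$$\sqrt{R(a^{t_r})}\le\sqrt{\rho(a^{t_r})}+\sqrt{\log(M/\delta)}\qquad\text{for all }r.$$

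Intersect this event with (A.1). Suppose that $R^*\ge2\rho_\varepsilon$, and take $a=a^{t_r}$ with $r=R^*$. By the definition of the Benjamini–Hochberg procedure, $R(a)\ge R^*$ almost surely. Also,

$$\sqrt{\log(M/\delta)}\le\Delta_{C_\varepsilon}\le\frac{\varepsilon\sqrt{R^*}}{20}.$$

Hence $\rho(a)\ge(1-\varepsilon/10)R^*\ge\rho_\varepsilon$, and

$$\psi(a)=(1-2\varepsilon)\alpha R^*\le(1-\varepsilon)\alpha\rho(a).$$

Theorem 5 now gives $R(\widehat a)\ge(1-\varepsilon)(1-\varepsilon/10)R^*\ge(1-2\varepsilon)R^*$.
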